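\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\la{\lambda}
\def\<{\langle}
\def\>{\rangle}
\def\sp{\operatorname{span}}
\def\supp{\operatorname{supp}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The number of terms needed by efficient algorithms of sparse approximation in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many terms an efficient algorithm must use in order to match the best $K$-term approximation. In $L_p$, $2\le p<\infty$, the greedy algorithm that selects by line search and then projects needs only $O(K)$ iterations for every dictionary, redundant or not, that is unconditional on sparse sums. A one-sided square function estimate is enough, so the result covers all localized orthonormal systems. The Weak Chebyshev Greedy Algorithm (WCGA) may need $K^{2-2/p}$ iterations for such systems. For general uniformly smooth spaces we prove that the exponent in Temlyakov's bound for the WCGA cannot be lowered by any algorithm that makes polynomially many calls to the norm. Assuming the Exponential Time Hypothesis, we also find all spaces $L_p(L_s)$ in which the square function estimate allows a linear bound in polynomial time.
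\end{abstract}

\section{Introduction}

Our subject is the construction of near-best sparse approximants. Let $X$ be a real Banach space. By a dictionary we mean a finite or countable set $\D=\{g_i\}\subset X$ of elements of norm one. Completeness plays no role below and is not required. An element is $K$-sparse if it is a linear combination of at most $K$ elements of $\D$, and $\sigma_K(f_0,\D)$ is the distance from $f_0$ to the set of $K$-sparse elements. Temlyakov \cite{T} asked for a practical algorithm whose error is comparable to $\sigma_K(f_0,\D)$. We study the quantitative form of his question.

{\bf Problem.} How many terms does an efficient algorithm need in order to reach the error $C\sigma_K(f_0,\D)$?

We first recall what is known. Write $F_f$ for a norming functional of $f\ne0$, $\rho(u)$ for the modulus of smoothness of $X$, and $q'=q/(q-1)$. The Weak Chebyshev Greedy Algorithm (WCGA) with parameter $t\in(0,1]$ selects $\varphi_m\in\D$ with $|F_{f_{m-1}}(\varphi_m)|\ge t\sup_{g\in\D}|F_{f_{m-1}}(g)|$. Its next residual $f_m$ is that of best approximation of $f_0$ from $\sp\{\varphi_1,\dots,\varphi_m\}$. In a Hilbert space this is the Weak Orthogonal Matching Pursuit (WOMP). We use two conditions from \cite{LT,T}. Each is required for all coefficients and all $A\subset B$ with $|A|\le K$, $|B|\le D$.

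{\bf A2} ($(K,D)$-unconditionality). $\ \|\sum_{i\in A}c_ig_i\|\le U\|\sum_{i\in B}c_ig_i\|$.

{\bf A3} ($\ell_1$ incoherence). $\ \sum_{i\in A}|c_i|\le V|A|^r\|\sum_{i\in B}c_ig_i\|$.

In a Hilbert space {\bf A2} alone gives the Lebesgue-type inequality
\begin{equation}\label{leb}
\|f_n\|\le C\sigma_K(f_0,\D)
\end{equation}
for the WOMP with $n=C(t,U)K$, provided $K+n\le D$. This theorem of Livshitz and Temlyakov \cite{LT} extends a theorem of Zhang \cite{Z} on the restricted isometry property. If $\rho(u)\le\gamma u^q$ and {\bf A3} holds with $rq'\ge1$, then the WCGA gives (\ref{leb}) with
\begin{equation}\label{old}
n=C(t,\gamma,q,V)K^{rq'}\ln(K+1),\qquad K+n\le D,
\end{equation}
and under {\bf A2} the logarithm becomes $\ln(U+1)$ (\cite{T}, Theorems 2.7 and 2.8). In $L_p$, $2<p<\infty$, these results give $n\asymp K^{2/p'}$ under {\bf A2}. Refinements were obtained in \cite{DGHKT,G}. It is also shown in \cite{DGHKT} that the WCGA does need $cK^{2/p'}$ iterations for the canonical basis of $\ell_p(\ell_2)$, a space that embeds isometrically in $L_p$.

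It is natural to ask whether this loss belongs to the WCGA or to the problem itself. We show that in $L_p$, $2<p<\infty$, it belongs to the WCGA, and that in general it belongs to the problem. For the first statement we use another extension of the WOMP to Banach spaces, with the selection rule of the $X$-Greedy Algorithm (see \cite{Tbook}, Chapter 6). For $f\neq0$ put
$$
\Delta(f,g):=1-\min_{c\in\R}\frac{\|f-cg\|}{\|f\|},\qquad \Delta(f):=\sup_{g\in\D}\Delta(f,g).
$$

{\bf $X$-Chebyshev Greedy Algorithm (XCGA).} Fix $t\in(0,1]$ and $f_0\in X$. Iteration $m\ge1$ has three steps.

(1) Take any $\varphi_m\in\D$ with $\Delta(f_{m-1},\varphi_m)\ge t\Delta(f_{m-1})$.

(2) Take a best approximant $G_m$ to $f_0$ from $\Phi_m:=\sp\{\varphi_1,\dots,\varphi_m\}$.

(3) Put $f_m:=f_0-G_m$.

If a residual is zero, we set all later residuals equal to zero. The algorithm is not told $K$, $D$ or $U$.

\begin{Theorem}\label{T1.1}
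Let $2\le p<\infty$ and let $\D\subset L_p$ be $(K,D)$-unconditional with constant $U$. Put $n_0:=CpU^2K/t$, where $C$ is an absolute constant. Then for every $f_0\in L_p$ the XCGA gives
$$
\|f_n\|_p\le\Big(1+\frac{n_0}{n}\Big)\sigma_K(f_0,\D)_p,\qquad n_0\le n\le D-K.
$$
\end{Theorem}

So the Hilbert space theorem holds in $L_p$ with no additional assumption. The proof uses only a one-sided, averaged form of {\bf A2}, which many conditional systems satisfy. Call an orthonormal system $\{\psi_i\}$ on a measurable set $\Omega\subset\R^d$ {\it $B$-localized} if there are boxes $Q_i$ with sides parallel to the axes such that
\begin{equation}\label{loc}
|\psi_i|\le B|Q_i|^{-1/2}\chi_{Q_i}.
\end{equation}
The boxes may have any sizes and shapes, and they may repeat.

\begin{Theorem}\label{T1.2}
Let $2\le p<\infty$ and let $\Psi$ be a $B$-localized orthonormal system, renormalized in $L_p(\Omega)$. Put $C_0:=C(p,d)B^2/t$. Then for every $f_0\in L_p(\Omega)$ and $m\ge1$ the XCGA gives
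$$
\|f_n\|_p\le\Big(1+\frac{C_0m}{n}\Big)\sigma_m(f_0,\Psi)_p,\qquad n\ge C_0m.
$$
\end{Theorem}

In the terminology of \cite{T}, all these systems are almost greedy with respect to one algorithm. They include the local cosine bases, the Walsh wavelet packet bases, compactly supported bounded wavelets, the trigonometric system, and all tensor products of these. The WCGA needs $cm^{2/p'}$ iterations for a very simple basis in this class (Example 3).

We turn to general spaces. A {\it black-box algorithm} is given the coordinates of $f_0$ and of the $g_i$ in a finite-dimensional space, and it learns about the norm through queries. A query consists of a vector $x$ and a subspace $Y$, possibly $Y=\{0\}$. The oracle returns some best approximant $y\in Y$ to $x$, the number $\|x-y\|$ and, if $x\ne y$, the functional $F_{x-y}$. Random choices and all other computations are free. The WCGA is a black-box algorithm with one query per iteration.

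\begin{Theorem}\label{T1.3}
Let $1<q\le2$, $1/q'<r<1$ and $1\le\alpha<rq'$. There are constants $\gamma,V,U$, depending only on $q$ and $r$, and a number $\beta>0$ with the following property. For every large $K$ there exist $N\le K^{C(q)}$, vectors $f_0,g_1,\dots,g_N\in\R^{N+1}$, and a finite family of norms with oracles, such that:

{\rm(i)} For each of these norms $\rho(u)\le\gamma u^q$, and $\D=\{g_i\}$ is a dictionary satisfying {\bf A3} with parameters $K,V,r$ and infinite depth. Moreover, $\D$ is $(D,D)$-unconditional with constant $U$ for some $D\ge K^\alpha$.

{\rm(ii)} If a randomized black-box algorithm makes at most $\exp(K^\beta)$ queries and returns an approximant $G$ with at most $K^\alpha$ terms, then for one of these norms
$$
\|f_0-G\|>K^\beta\sigma_K(f_0,\D)
$$
with probability at least $1/2$.
\end{Theorem}

Thus the exponent $rq'$ in (\ref{old}) is the best possible among all algorithms with polynomially many queries. The lower bounds of \cite{DGHKT} concern the WCGA alone.

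Section 2 contains the general results, including a classification of the spaces $L_p(L_s)$. They are proved in Section 3, together with Theorem \ref{T1.3}. Section 4 treats specific dictionaries and contains the proof of Theorem \ref{T1.2}.

\section{Lebesgue-type inequalities. General results}

For a finite family $z=(z_i)$ in $X$ let
$$
R(z):=\E\Big\|\sum_i\varepsilon_iz_i\Big\|,
$$
where the $\varepsilon_i$ are independent symmetric signs. Passing to a subfamily does not increase $R$. For $f=\sum_{i\in T}x_ig_i$ and $A\subset T$ we write $f_A:=\sum_{i\in A}x_ig_i$ and $R_A:=R((x_ig_i)_{i\in A})$. As in \cite{LT,T}, our assumption may be imposed on a single sparse element.

{\bf A4.} The element $f=\sum_{i\in T}x_ig_i$ satisfies {\bf A4} with parameters $D$ and $U\ge1$ if
$$
R_A\le U\Big\|f_A-\sum_{i\in\Lambda}c_ig_i\Big\|
$$
for all $A\subset T$, all $\Lambda$ disjoint from $A$ with $|A|+|\Lambda|\le D$, and all $c_i$.

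This is a sparse version of random unconditional divergence (see \cite{LAT}). If $\D$ satisfies {\bf A2} with constant $U$, then each $K$-sparse element satisfies {\bf A4} with constant $2U$. To see this, split $A$ according to the signs and apply {\bf A2} to each of the two parts, with $B=A\cup\Lambda$.

The geometry of $X$ enters through a modulus of smoothness for families:
$$
\bar\rho(u):=\sup\Big\{\sum_i\Big(\frac{\|f+z_i\|+\|f-z_i\|}2-1\Big):\ \|f\|=1,\ R(z)\le u\Big\}.
$$
Families with one element show that $\rho\le\bar\rho$.

\begin{Theorem}\label{T2.1}
Let a $K$-sparse $f$ satisfy {\bf A4} and let $\|f_0-f\|\le\e$. Let $u>0$ be such that $\bar\rho(u)\le u/(64U)$. Then the XCGA applied to $f_0$ gives
$$
\|f_n\|\le2\e\qquad\text{for}\qquad \frac{64UK}{tu}<n\le D-K.
$$
\end{Theorem}

In particular, the number of iterations is linear in $K$ whenever $\bar\rho(u)=o(u)$ as $u\to0$.

\begin{Theorem}\label{T2.2}
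Suppose that for some $\gamma\ge1$
\begin{equation}\label{rs}
\bar\rho(u)\le\gamma u^2,\qquad 0<u\le1/\gamma.
\end{equation}
Let a $K$-sparse $f$ satisfy {\bf A4}, let $\|f_0-f\|\le\e$, and put $n_0:=2^{14}\gamma U^2K/t$. Then the XCGA applied to $f_0$ gives
$$
\|f_n\|\le(1+n_0/n)\e\qquad\text{for}\qquad n_0\le n\le D-K.
$$
\end{Theorem}

\begin{Theorem}\label{T2.3}
The space $L_p$, $2\le p<\infty$, satisfies {\rm(\ref{rs})} with $\gamma=9p$. The space $L_p(L_s)$, $2\le s\le p<\infty$, satisfies {\rm(\ref{rs})} with $\gamma=\gamma(p,s)$.
\end{Theorem}

Theorem \ref{T1.1} follows from Theorems \ref{T2.2} and \ref{T2.3} by taking the infimum over $K$-sparse $f$.

The restriction $2\le s\le p$ cannot be removed by changing the algorithm. Recall that the Exponential Time Hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. In the next theorem the input vectors have rational coordinates, and the elements of $\D$ are given up to normalization.

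\begin{Theorem}\label{T2.4}
Assume ETH. Let $X_M=\ell_p^M$ with $1\le p<2$, or let $X_M=\ell_p^M(\ell_s^M)$, where $1\le p,s<\infty$ do not satisfy $2\le s\le p$. Let $C\ge1$. Then no polynomial-time algorithm solves the following problem.

The input is $M$, $K$, $f_0\in X_M$, and a finite dictionary whose $K$-sparse elements all satisfy {\bf A4} with $U=4$, $D=\infty$. The output must have at most $CK$ terms and error at most $C\sigma_K(f_0,\D)$.
\end{Theorem}

For $2\le s\le p<\infty$ and a suitable $C=C(p,s)$ this problem is solvable in polynomial time (Remark \ref{R3.1}). For instance, it is tractable in $\ell_4(\ell_2)$ and hard in $\ell_2(\ell_4)$, although $\rho(u)\le\gamma u^2$ in both spaces.

\section{Proofs}

The following lemma replaces the estimate of $F(f_A)$ by the $\ell_1$ norm of the coefficients, on which the analysis of the WCGA rests. Adding up the gains of single elements is an idea familiar from the study of forward selection (see \cite{DK,SSZ}).

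\begin{Lemma}\label{L3.1}
Let $h\ne0$, let $F$ be any norming functional of $h$, and let $R_A\le b$, $b>0$. Then for every $u>0$
$$
F(f_A)\le\frac bu\big(|A|\Delta(h)+2\bar\rho(u)\big).
$$
\end{Lemma}

\begin{proof}
We may assume $\|h\|=1$. Put $z_i:=ux_ig_i/b$ for $i\in A$, so that $R(z)\le u$. We have
$$
F(z_i)\le\|h+z_i\|-1=\big(1-\|h-z_i\|\big)+\big(\|h+z_i\|+\|h-z_i\|-2\big).
$$
The first bracket is at most $\Delta(h)$, because $z_i$ is a multiple of $g_i$. Now sum over $i\in A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.1}]
Let $f=\sum_{i\in T}x_ig_i$, $|T|\le K$. Let $\Gamma_m$ be the set of indices in $T$ that are not selected in the first $m$ iterations. Put $\la_m:=\|f_m\|$ and $\Delta_m:=\Delta(f_m)$. The numbers $\la_m$ do not increase. We record three facts, valid when $\la_m>\e$ and $K+m\le D$.

By the definition of the algorithm,
\begin{equation}\label{step}
\la_m-\la_{m+1}\ge t\Delta_m\la_m.
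\end{equation}
The element $f-G_m$ differs from $f_{\Gamma_m}$ by a combination of at most $m$ selected elements. So {\bf A4} gives
\begin{equation}\label{Rb}
R_{\Gamma_m}\le U(\la_m+\e)\le2U\la_m.
\end{equation}
By the Hahn--Banach theorem, $f_m$ has a norming functional $F_m$ that vanishes on $\Phi_m$. For this functional
\begin{equation}\label{Fb}
F_m(f_{\Gamma_m})=F_m(f)\ge F_m(f_0)-\e=\la_m-\e.
\end{equation}

Suppose that $1\le n\le D-K$ and $\la_n>2\e$. We must show that $n\le64UK/(tu)$. As in \cite{Z}, we charge iterations to the indices of $T$. Here the indices are grouped by the size of the residual at the moment when they are found. For $j\in\mathbb Z$ let
$$
I_j:=\{m:\ 0\le m<n,\ \ 2^{-j-1}<\la_m\le2^{-j}\}.
$$
For $i\in T$ let $m(i)$ be the largest $m<n$ with $i\in\Gamma_m$, and let $T_j:=\{i\in T:m(i)\in I_j\}$. These sets form a partition of $T$. A nonempty $T_j$ is contained in $\Gamma_{\min I_j}$, so $R_{T_j}\le2U2^{-j}$ by (\ref{Rb}).

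Let $m\in I_l$. Then $\Gamma_m\subset\bigcup_{j\ge l}T_j$. We use (\ref{Fb}) and apply Lemma \ref{L3.1} to each of the sets $\Gamma_m\cap T_j$:
$$
2^{-l-2}\le F_m(f_{\Gamma_m})\le\sum_{j\ge l}\frac{2U2^{-j}}u\big(|T_j|\Delta_m+2\bar\rho(u)\big).
$$
With $k_l:=\sum_{j\ge l}2^{l-j}|T_j|$ this reads $1\le(8U/u)(k_l\Delta_m+4\bar\rho(u))$. Our assumption on $u$ now yields
$$
1\le\frac{16U}u\,k_l\Delta_m,\qquad m\in I_l.
$$
On the other hand, by (\ref{step}),
$$
t\sum_{m\in I_l}\Delta_m\le2^{l+1}\sum_{m\in I_l}(\la_m-\la_{m+1})\le2.
$$
Hence $|I_l|\le32Uk_l/(tu)$. Since $\sum_lk_l=2|T|$, summation over $l$ gives $n\le64UK/(tu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.2}]
Put $H:=\gamma U^2K/t$ and $n_1:=\lfloor2^{12}H\rfloor+1$, so that $n_1\le n/2$. Theorem \ref{T2.1} with $u=1/(64\gamma U)$ gives $\la_{n_1}\le2\e$. We may therefore assume $\e>0$ and $\la_n>\e$.

Let $d_m:=1-\e/\la_m$. By (\ref{Rb}), (\ref{Fb}) and Lemma \ref{L3.1} with $A=\Gamma_m$, we have $d_m\le(2U/u)(K\Delta_m+2\gamma u^2)$ for $u\le1/\gamma$. The choice $u=d_m/(8\gamma U)$ gives
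\begin{equation}\label{Dl}
\Delta_m\ge\frac{d_m^2}{32\gamma U^2K}.
\end{equation}
For $n_1\le m\le n$ the number $a_m:=\la_m/\e-1$ lies in $(0,1]$, and $d_m=a_m/(1+a_m)$. From (\ref{step}) and (\ref{Dl}) we get $a_m-a_{m+1}\ge a_m^2/(64H)$ for $n_1\le m<n$. Thus $1/a_{m+1}\ge1/a_m+1/(64H)$, and
$$
a_n\le\frac{64H}{n-n_1}\le\frac{n_0}n. \qedhere
$$
\end{proof}

\begin{Remark}\label{R3.1}
{\rm The proof of Theorem \ref{T2.1} uses the selection rule only through (\ref{step}), and only while $\la_m>2\e$. In that range $\Delta_m\ge1/(128\gamma U^2K)$ by (\ref{Dl}). Suppose that we compute the distances from $f_0$ to all spaces $\Phi_m+\R g$, $g\in\D$, with relative error $c/(\gamma U^2K)$, and select the $g$ with the smallest computed distance. If $c$ is small, then (\ref{step}) holds with $t=1/2$ for the exact distances $\la_m$. In $\ell_p^M(\ell_s^M)$ these computations are convex regression problems, solvable in polynomial time. So exact arithmetic is not needed.}
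\end{Remark}

\begin{proof}[Proof of Theorem \ref{T2.3}]
Let $S(z):=(\sum_i|z_i|^2)^{1/2}$. Khintchine's inequality gives $S(z)\le\sqrt3\,\E|\sum_i\varepsilon_iz_i|$ pointwise. Hence, in both spaces,
\begin{equation}\label{kh}
\|S(z)\|\le\sqrt3\,R(z).
\end{equation}
We use the following inequality, of a type that is standard in $\ell_p$ regression (see \cite{AKPS}):
\begin{equation}\label{pt}
0\le|a+b|^p-|a|^p-p|a|^{p-2}ab\le\frac e2\big(p^2|a|^{p-2}b^2+p^p|b|^p\big).
\end{equation}
To check it, bound the Taylor remainder by $\frac12p^2(|a|+|b|)^{p-2}b^2$ and note that $|a|+|b|\le(1+1/p)\max(|a|,p|b|)$.

Let $\|f\|_p=1$ and $\sigma:=\|S(z)\|_p$. We have $\sum_i|z_i|^p\le S(z)^p$, and $\int|f|^{p-2}S(z)^2\le\sigma^2$ by H\"older's inequality. Therefore (\ref{pt}) gives, for either sign,
\begin{equation}\label{sum}
\sum_i\big(\|f\pm z_i\|_p^p-1\mp pF_f(z_i)\big)\le\frac e2\big((p\sigma)^2+(p\sigma)^p\big),
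\end{equation}
and all terms on the left are nonnegative. If $R(z)\le u\le1/(9p)$, then $p\sigma\le1$ by (\ref{kh}). Average (\ref{sum}) over the two signs and use $y-1\le(y^p-1)/p$. This gives $\bar\rho(u)\le3epu^2\le9pu^2$.

For the second assertion we first work in $L_s$. Let $\|f\|_s=1$ and $\sigma:=\|S(z)\|_s$, and write
$$
\|f\pm z_i\|_s^s=1\pm a_i+b_i^\pm,\qquad a_i:=sF_f(z_i).
$$
By (\ref{sum}) with exponent $s$, we have $b_i^\pm\ge0$ and $\sum_ib_i^\pm\le C(\sigma^2+\sigma^s)$. Also $\sum_ia_i^2\le s^2\sigma^2$, because $|\sum_ic_iz_i|\le S(z)$ when $\sum_ic_i^2=1$.

Put $\kappa:=p/s\ge1$. For $b\ge0$ and $a+b\ge-1$,
$$
(1+a+b)^\kappa\le1+\kappa a+C\big(a^2+|a|^p+b+b^\kappa\big).
$$
Indeed, with $v:=\max(|a|,b)$, the quantity $(1+a+b)^\kappa-1-\kappa(a+b)$ is at most $Cv^2$ if $v\le1$ and at most $Cv^\kappa$ if $v\ge1$. We sum this inequality over $i$, using $\sum_i(b_i^\pm)^\kappa\le(\sum_ib_i^\pm)^\kappa$. All powers of $\sigma$ that occur have exponents in $[2,p]$. By homogeneity and continuity we obtain, for every $f\in L_s$,
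$$
\sum_i\Big(\frac{\|f+z_i\|_s^p+\|f-z_i\|_s^p}2-\|f\|_s^p\Big)\le C\big(\|f\|_s^{p-2}\sigma^2+\sigma^p\big).
$$
Now integrate in the outer variable, apply H\"older's inequality, and finish as in the case of $L_p$.
\end{proof}

We proceed to the lower bounds. The next proof hides a random set from an oracle, as is done for submodular functions in \cite{SF}. The main difficulty is to keep the norm uniformly smooth. For this we use a dual form of the convex extension formula of \cite{ALM}.

\begin{proof}[Proof of Theorem \ref{T1.3}]
In this proof $s:=q'$, and the constants $c$, $c_0$, $c_1$, $C$ and those implied by $\asymp$ depend only on $q$ and $r$. Choose $0<\theta<1-r$ with $(r-\theta)s>\alpha$. Put $\beta:=\theta/2$ and
$$
L:=\lfloor K^\theta\rfloor,\quad \eta:=LK^{-r},\quad D:=\lfloor\eta^{-s}\rfloor,\quad M:=\lceil(3DK)^{3s}\rceil,\quad N:=KM.
$$
For large $K$ we have $D\ge K^\alpha\ge K$, $L\le K^{1-r}$ and $N\le K^{C(q)}$. Let $e_0,\dots,e_N$ be the unit vectors of $\R^{N+1}$, and set
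$$
f_0:=e_0,\qquad g_i:=e_i+\eta e_0,\quad 1\le i\le N.
$$
The $g_i$ will be normalized by a common factor in Step 4.

We use the uniform convexity of $\ell_a$, $1<a\le s$, in the form
\begin{equation}\label{uc}
\tfrac12\big(\|\la+v\|_a^s+\|\la-v\|_a^s\big)\ge\|\la\|_a^s+c(a,s)\|v\|_a^s.
\end{equation}
For the exponent $\max(a,2)$ in place of $s$ see \cite{BCL}. Raising that inequality to a power gives (\ref{uc}).

{\it Step 1. A reference norm and a random set.} On the dual space define
$$
P(\la):=\|\la\|_s^s+(3D)^{-s}\|\la\|_{3/2}^s,
$$
and let $\|\cdot\|_\circ$ be the norm dual to $P^{1/s}$. If $\la$ has at most $3D$ nonzero coordinates, then $P(\la)\le2\|\la\|_s^s$. Therefore
\begin{equation}\label{sp}
\tfrac12\|x\|_q\le\|x\|_\circ\le\|x\|_q\qquad\text{if}\quad|\supp x|\le3D.
\end{equation}

Divide $\{1,\dots,N\}$ into $K$ groups of size $M$. Form $S$ by choosing one index from each group, uniformly and independently. Call an index $i$ {\it large} for $\la$ if $|\la_i|^{3/2}>\|\la\|_{3/2}^{3/2}/M$. Let $W_S$ be the set of those $\la$ that have at most $L$ large indices in $S$. This set is closed under multiplication by real numbers.

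A fixed $\la$ has fewer than $M$ large indices. The number of them in $S$ is thus a sum of independent Bernoulli variables with total mean at most one. Hence
\begin{equation}\label{prob}
\Pr(\la\notin W_S)\le\frac1{(L+1)!}\le2^{-L}.
\end{equation}

{\it Step 2. Additional convexity on $W_S$.} Let $\la_S$ be the restriction of $\la$ to $S$, let $1_S:=\sum_{i\in S}e_i$, and put
$$
\Theta(\la):=P(\la)+L^{-s}\|\la_S\|_{1/r}^s+K^{-(1-r)s}|\la(1_S)|^s.
$$
We claim that for some $c_0\in(0,1]$ and all $\la,\mu\in W_S$
\begin{equation}\label{pair}
P(\la)-P(\mu)-\<\nabla P(\mu),\la-\mu\>\ge c_0\Theta(\la-\mu).
\end{equation}
Put $v:=\la-\mu$. By convexity, the left side is at least
$$
J:=P(\la)+P(\mu)-2P\Big(\frac{\la+\mu}2\Big),
$$
and $J\ge cP(v)$ by (\ref{uc}). Since $\Theta(v)\le P(v)+2L^{-s}\|v_S\|_1^s$, it is enough to prove $\|v_S\|_1^s\le CL^sJ$.

Let $S_1$ consist of the indices in $S$ that are large for $\la$ or for $\mu$, and let $S_2:=S\setminus S_1$. Then $\|v_{S_1}\|_1^s\le(2L)^sP(v)\le CL^sJ$.

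To treat $S_2$, we normalize by homogeneity so that $\|\la\|_{3/2}^{3/2}+\|\mu\|_{3/2}^{3/2}=2$. Then $\|v\|_2\le2$ and $y:=\|(\la+\mu)/2\|_{3/2}^{3/2}\le1$. Keeping only the second term of $P$ and using $2s/3\ge1$, we get
$$
(3D)^sJ\ge2-2y^{2s/3}\ge2-2y=\sum_i\Big(|\la_i|^{3/2}+|\mu_i|^{3/2}-2\Big|\frac{\la_i+\mu_i}2\Big|^{3/2}\Big).
$$
All summands are nonnegative. For $i\in S_2$, both $\la_i$ and $\mu_i$ lie in the interval $\{\tau:|\tau|^{3/2}\le2/M\}$, on which $|\tau|^{3/2}-cM^{1/3}\tau^2$ is convex. The corresponding summand is therefore at least $cM^{1/3}v_i^2/2$. By the choice of $M$,
$$
J\ge cK^s\|v_{S_2}\|_2^2\ge cK^s\|v_{S_2}\|_2^s\ge c\|v_{S_2}\|_1^s,
$$
where $c$ changes from one inequality to the next. This proves (\ref{pair}).

{\it Step 3. The norms.} Let $c_1:=2^{-s-1}c_0$ and
\begin{equation}\label{ext}
P_S(\la):=\sup_{\mu\in W_S}\big\{P(\mu)+\<\nabla P(\mu),\la-\mu\>+c_1\Theta(\la-\mu)\big\}.
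\end{equation}
This function is convex, even and homogeneous of degree $s$. By (\ref{pair}) it coincides with $P$ on $W_S$.

The choice $\mu=0$ gives $P_S\ge c_1\Theta$. For the reverse estimate, note that $c_0\Theta(\mu)\le P(\mu)$ on $W_S$, by (\ref{pair}) for the pair $(\mu,0)$. So $c_1\Theta(\la-\mu)\le\frac12\Theta(\la)+\frac12P(\mu)$. The expression in braces in (\ref{ext}) is then at most
$$
-(s-\tfrac32)P(\mu)+sP(\mu)^{1-1/s}P(\la)^{1/s}+\tfrac12\Theta(\la)\le C\Theta(\la).
$$
Thus $P_S\asymp\Theta$, and $P_S^{1/s}$ is a norm. Let $\|\cdot\|_S$ be its dual norm. These norms form our family.

By (\ref{uc}), each function of $\la$ under the supremum in (\ref{ext}) satisfies
$$
\tfrac12\big(\phi(\la+v)+\phi(\la-v)\big)\ge\phi(\la)+c\Theta(v).
$$
This inequality passes to the supremum. Since $\Theta\asymp P_S$, the norm $P_S^{1/s}$ has modulus of convexity of power type $s$, with a constant depending only on $q$ and $r$. By duality (see \cite{LiTz}, Section 1.e), $\|\cdot\|_S$ satisfies $\rho(u)\le\gamma u^q$.

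Dualizing $P_S\asymp\Theta$, with $w:=1/(1-r)$, gives
\begin{equation}\label{inf}
\|x\|_S\asymp\inf\big\{\|a\|_\circ+L\|b\|_w+K^{1-r}|\tau|:\ x=a+b+\tau1_S,\ \supp b\subset S\big\}.
\end{equation}

The norms have the following property.

\smallskip
$(*)$ {\it If the norming functional $\mu$ of $x\ne0$ for $\|\cdot\|_\circ$ belongs to $W_S$, then $\|x\|_S=\|x\|_\circ$, and $\mu$ is the norming functional of $x$ for $\|\cdot\|_S$.}
\smallskip

Indeed, $P_S(\mu)=P(\mu)=1$ and $\nabla P(\mu)=sx/\|x\|_\circ$. By (\ref{ext}), the inequality $P_S(\la)\le1$ then implies $\la(x)\le\mu(x)$.

{\it Step 4. The dictionary.} The reference norming functional of $g_i$ is supported on $\{0,i\}$, so it belongs to every $W_S$. By $(*)$, $\|g_i\|_S=\|g_i\|_\circ$. This number lies in $[1/2,2]$ and depends neither on $i$ nor on $S$. Dividing all $g_i$ by it gives a dictionary and affects only the constant $V$, so we keep the present notation.

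Let $|A|\le K$, and let $\la$ equal $\pm1$ on $A$ and $0$ elsewhere. Then
$$
P(\la)\le2|A|\le2|A|^{rs},\qquad\|\la_S\|_{1/r}\le|A|^r,\qquad K^{r-1}|\la(1_S)|\le|A|^r.
$$
Hence $P_S(\la)^{1/s}\le C|A|^r$, which gives {\bf A3} with infinite depth.

Next let $x=\sum_{i\ge1}x_ie_i$ have at most $D$ nonzero coordinates. Define the 1-unconditional norm
$$
\|x\|_E:=\inf\big\{\|a\|_q+L\|b\|_w:\ x=a+b,\ \supp b\subset S\big\}.
$$
We show that $\|\sum x_ig_i\|_S\asymp\|x\|_E$, which completes the proof of (i). In every decomposition of $x$ or of $\sum x_ig_i$ that occurs here, $a$ is supported in $\supp x\cup S\cup\{0\}$. This set has at most $3D$ elements. So (\ref{sp}) applies to $a$, and H\"older's inequality gives
\begin{equation}\label{l1}
\eta\|a\|_1\le2\|a\|_q,\qquad\eta\|b\|_1\le L\|b\|_w.
\end{equation}
In particular, $\eta|\sum x_i|\le2\|x\|_E$, and (\ref{inf}) gives $\|\sum x_ig_i\|_S\le C\|x\|_E$.

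Conversely, let $\sum x_ig_i=a+b+\tau1_S$. The functional $z\mapsto\eta\sum_{i\ge1}z_i-z_0$ vanishes on all $g_i$. Applying it and using (\ref{l1}), we obtain
$$
L\|\tau1_S\|_w=\eta K|\tau|\le3\|a\|_q+L\|b\|_w.
$$
Therefore $\|x\|_E\le4\|a\|_q+2L\|b\|_w$, and (\ref{inf}) gives $\|x\|_E\le C\|\sum x_ig_i\|_S$.

{\it Step 5. The algorithm.} By (\ref{inf}), for every $S$,
\begin{equation}\label{good}
\sigma_K(f_0,\D)_S\le\Big\|f_0-\frac1{\eta K}\sum_{i\in S}g_i\Big\|_S=\frac{\|1_S\|_S}{\eta K}\le\frac CL.
\end{equation}
If $G=\sum y_ig_i$ has at most $D$ terms, then $\eta|\sum y_i|\le\|y\|_q$. So one of the numbers $\|y\|_q$ and $|1-\eta\sum y_i|$ is at least $1/2$, and (\ref{sp}) gives
\begin{equation}\label{bad}
\|f_0-G\|_\circ\ge1/4.
\end{equation}

Consider a query $(x,Y)$ with $x\notin Y$; other queries give no information. The functional in the answer for $\|\cdot\|_\circ$ vanishes on $Y$. If it belongs to $W_S$, then by $(*)$ the whole answer is also correct for $\|\cdot\|_S$. Let the oracle of $\|\cdot\|_S$ give the reference answer whenever that answer is correct.

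Fix the random choices of the algorithm and run it with the oracle of $\|\cdot\|_\circ$. If it exceeds the allowed number of queries or terms, stop it and let $G=0$. The functionals in the answers, together with the norming functional of $f_0-G$, form a set of at most $\exp(K^\beta)+1\le2^{L-1}$ elements. This set does not depend on $S$. By (\ref{prob}), it is contained in $W_S$ with probability at least $1/2$. In that case the run for $\|\cdot\|_S$ is the same, and $\|f_0-G\|_S\ge1/4$ by $(*)$ and (\ref{bad}).

By averaging, there is an $S$ for which $\|f_0-G\|_S\ge1/4$ with probability at least $1/2$ over the choices of the algorithm. Comparison with (\ref{good}) proves (ii) for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.4}]
We use the following theorem of Manurangsi \cite{M}. Assuming ETH, there is $c>0$ such that no polynomial-time algorithm, given a graph on $n$ vertices and an integer $k\le n$, distinguishes between these two cases:

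(a) the graph contains a clique on $k$ vertices;

(b) every $k$ vertices span at most $\delta_n\binom k2$ edges, $\delta_n:=n^{-1/(\log\log n)^c}$.

We only need that $\delta_n\to0$. We may assume that $k$, and hence $n$, is large, since bounded $k$ can be handled by exhaustive search.

First let the space be $\ell_a(\ell_b)$ with $1\le a<b<\infty$. Suppose that the algorithm exists, at least for inputs with $U=2$. Take one $\ell_b$ block for each vertex $v$, with unit vectors $\xi_{v,e}$ indexed by the edges $e\ni v$. Take one more block, containing a unit vector $f_0$. Put $K:=\binom k2\ge k^2/4$ and $Q:=k^{1/a+1/b}$, and choose a rational $\eta\in[4CQ/K,8CQ/K]$. For each edge $e=\{v,w\}$ let
$$
g_e:=\xi_{v,e}+\xi_{w,e}+\eta f_0.
$$
Define
$$
\|x\|_E:=\Big(\sum_v\Big(\sum_{e\ni v}|x_e|^b\Big)^{a/b}\Big)^{1/a}.
$$
This norm is 1-unconditional, and $\|x\|_b\le\|x\|_E\le\|\sum x_eg_e\|$.

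If $|A|\le K$ and $k$ is large, then
$$
\eta\|x_A\|_2\le32Ck^{1/a+1/b-2}\max(1,k^{1-2/b})\|x_A\|_b\le\|x_A\|_b.
$$
Hence $R_A\le\|x_A\|_E+\eta\|x_A\|_2\le2\|x_A\|_E$. So {\bf A4} holds with $U=2$, $D=\infty$.

In case (a), put the coefficient $1/(\eta K)$ on each edge of the clique. This gives $\sigma_K(f_0,\D)\le Q/(\eta K)\le1/(4C)$, so the algorithm achieves an error of at most $1/4$.

Consider case (b). Fix $\theta\in(0,1)$ with $32C^2\theta^{1/a-1/b}\le1$, and let $y$ be supported on a set $B$ of at most $CK$ edges. We claim that $B$ has no subgraph of minimum degree at least $\theta k$. Such a subgraph would have $h$ vertices, $\theta k\le h\le Ck/\theta$, and at least $\theta kh/2$ edges. If $h\le k$, then some $k$ vertices span at least $\theta^2K$ edges. If $h>k$, then $k$ of its vertices chosen at random span on average at least $(\theta k/h)K\ge\theta^2K/C$ edges. Both conclusions contradict (b) for large $n$.

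Remove vertices of minimum degree one at a time, and assign each edge of $B$ to the endpoint that is removed first. Each vertex $v$ receives $d_v\le\theta k$ edges, and $\sum_vd_v\le CK$. Two applications of H\"older's inequality give
$$
\sum_e|y_e|\le\sum_vd_v^{1-1/b}\Big(\sum_{e\ni v}|y_e|^b\Big)^{1/b}\le(\theta k)^{1/a-1/b}(CK)^{1-1/a}\|y\|_E.
$$
Thus $\eta\sum|y_e|\le32C^2\theta^{1/a-1/b}\|y\|_E\le\|y\|_E$, and
$$
\Big\|f_0-\sum y_eg_e\Big\|\ge\max\Big(\Big|1-\eta\sum y_e\Big|,\ \|y\|_E\Big)\ge\frac12.
$$
The error of the output therefore distinguishes (a) from (b), a contradiction. This settles $\ell_p(\ell_s)$ with $p<s$.

Now let $1\le a<2$. Four-wise independent symmetric signs $\varepsilon_i$ can be constructed on a uniform sample space of polynomial size \cite{ABI}. Their second and fourth moments give
$$
3^{-1/2}\|x\|_2\le\Big\|\sum x_i\varepsilon_i\Big\|_{L_a}\le\|x\|_2.
$$
Applying this in each block embeds our instances for $\ell_a(\ell_2)$ into $\ell_a^M$, with $M$ polynomial in $n$ and distortion $\sqrt3$. The constants $U=2$ and $C$ change by at most this factor. This settles $\ell_a^M$, and hence also $\ell_p(\ell_s)$ with $s<2$. No other cases remain.
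\end{proof}

\section{Examples}

Throughout this section $2\le p<\infty$. By Khintchine's inequality, $R(z)\le C(p)\|S(z)\|_p$ in $L_p$. So {\bf A4} follows from an upper bound for the square function. For a finite sum $f=\sum c_i\psi_i$ we write $Sf:=(\sum|c_i\psi_i|^2)^{1/2}$.

{\bf Example 1.} Let $\|\cdot\|_E$ be any 1-unconditional norm on coefficient sequences. Suppose that
$$
\|x\|_E\le\Big\|\sum x_ig_i\Big\|_p\le\kappa\|x\|_E
$$
for all $x$ with at most $D$ nonzero coordinates. Then {\bf A2} holds with $U=\kappa$. By Theorem \ref{T1.1}, the XCGA reaches the error $2\sigma_K(f_0,\D)_p$ after $n=\lceil Cp\kappa^2K/t\rceil$ iterations, provided $K+n\le D$. In particular, it recovers $K$-sparse elements exactly. The algorithm does not need to know $E$.

The case $E=\ell_p$ is the restricted isometry property in $\ell_p$ studied in \cite{AGR}, here with arbitrary distortion. In that case the theorems of \cite{T} require both the number of iterations and the depth to be of order $K^{2/p'}$.

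{\bf Example 2.} We prove Theorem \ref{T1.2}. Let $\{\psi_i\}$ be orthonormal and satisfy (\ref{loc}), and let $f=\sum c_i\psi_i$ be a finite sum, extended by zero to $\R^d$. We need a one-sided Littlewood--Paley inequality in the spirit of \cite{RdF}. It follows from a standard weighted argument.

Let $w\ge0$, let $w_i$ be the mean of $w$ over $Q_i$, and let $\mathcal Mw$ be the strong maximal function of $w$. If $w_i>y$, then $Q_i\subset\{\mathcal Mw>y\}$, and so $c_i=\<f\chi_{\{\mathcal Mw>y\}},\psi_i\>$. Bessel's inequality gives
$$
\int(Sf)^2w\le B^2\sum_ic_i^2w_i=B^2\int_0^\infty\sum_{i:\,w_i>y}c_i^2\,dy\le B^2\int f^2\,\mathcal Mw.
$$
The operator $\mathcal M$ is bounded on $L_v(\R^d)$ for $1<v\le\infty$ \cite{JMZ}. Taking the supremum over $w$ of norm one in $L_{(p/2)'}$, we obtain
$$
\|Sf\|_p\le C(p,d)B\|f\|_p.
$$
Deleting terms does not increase $Sf$. Hence every sparse element satisfies {\bf A4} with $D=\infty$ and $U=C(p,d)B$. Theorems \ref{T2.2} and \ref{T2.3} now give Theorem \ref{T1.2}.

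We may take $B=1$ for all Walsh wavelet packet bases and for the multivariate Haar system, and $B=2$ for the local cosine bases of \cite{CM}. The bound is thus independent of the underlying tiling of the time-frequency plane.

{\bf Example 3.} Theorem \ref{T1.2} is false for the WCGA when $p>2$. The argument adapts the sequence space example of \cite{DGHKT}. Let $\Psi$ consist of the Haar system on $[0,1)$ and the Walsh system on $[1,2)$, normalized in $L_p$. Take $m$ Haar functions $H_i$ of mean zero with disjoint supports, and $2n$ Rademacher functions $r_j$ on $[1,2)$. Put
$$
f_0:=a\sum_{i=1}^mH_i+n^{-1/2}\sum_{j=1}^{2n}r_j,\qquad a^{p-1}:=\frac t{4\sqrt n}.
$$
By Khintchine's inequality, $\sigma_m(f_0,\Psi)_p\le C(p)$.

Suppose that the first $k<n$ iterations of the WCGA selected only Walsh functions, and let $h$ be the restriction of $f_k$ to $[1,2)$. At least $n$ Rademacher coefficients are unchanged, so $\|h\|_p\ge\|h\|_2\ge1$. The function $J:=|f_k|^{p-2}f_k$ is a multiple of $F_{f_k}$ and annihilates the selected elements. Therefore
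$$
n^{-1/2}\sum_j\<J,r_j\>=\|h\|_p^p\ge1,
$$
and $\<J,r_j\>\ge1/(2\sqrt n)$ for some $j$. Meanwhile $|\<J,H\>|\le a^{p-1}$ for every normalized Haar function $H$. So the next selected element is again a Walsh function.

It follows that $\|f_n\|_p\ge am^{1/p}$. An inequality $\|f_n\|_p\le C\sigma_m(f_0,\Psi)_p$, valid for all $f_0$, thus forces $n\ge cm^{2/p'}$. This holds for every realization of the WCGA.

{\bf Example 4.} Let $\Psi$ be a normalized quasi-greedy basis of $L_p$. For $f=\sum c_i\psi_i$, any finite set $\Lambda$ and any signs, it is known that
$$
\min_{i\in\Lambda}|c_i|\,\Big\|\sum_{i\in\Lambda}\pm\psi_i\Big\|_p\le C(\Psi)\|f\|_p
$$
(see \cite{W,DKKT}). Let $\|f\|_p=1$ and $|A|\le m$. Put $A_0:=\{i\in A:|c_i|\le1/m\}$. Divide the rest of $A$ into at most $C\ln(m+1)$ sets $A_j$, on each of which $|c_i|$ varies by a factor of at most two. Then $\|Sf_{A_0}\|_p\le1$, and $\|Sf_{A_j}\|_p\le C$ by the above inequality and (\ref{kh}). The triangle inequality in $L_{p/2}$ gives $\|Sf_A\|_p^2\le C\ln(m+1)$.

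So {\bf A4} holds with $U^2=C(p,\Psi)\ln(m+1)$, and the XCGA gives
$$
\|f_n\|_p\le2\sigma_m(f_0,\Psi)_p,\qquad n\ge C(t,p,\Psi)\,m\ln(m+1).
$$
The corresponding bound for the WCGA in \cite{T} is $m^{2/p'}\ln(m+1)$.

{\bf Example 5.} Let $\D\subset\ell_\infty^M$ be $(K,D)$-unconditional with constant $U$ in the uniform norm. Take $p:=\max(2,\ln M)$. Then $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$, so {\bf A2} holds in $\ell_p^M$ with constant $eU$. The XCGA, run in $\ell_p^M$, gives
$$
\|f_n\|_\infty\le2e\,\sigma_K(f_0,\D)_\infty,\qquad Ct^{-1}U^2K\ln(M+1)\le n\le D-K.
$$

\section{Discussion}

The WCGA and the XCGA agree in a Hilbert space, up to the value of the weakness parameter. In a Banach space the WCGA compares the slopes of the functions $c\mapsto\|f_m-cg\|$ at zero, while the XCGA compares their minima. In $L_p$, $p>2$, the curvature of these functions depends on $\int|f_m|^{p-2}g^2$, which may vary greatly from one element to another. Example 3 shows the cost of ignoring it. Inequality (\ref{sum}) shows that the total curvature over a sparse sum is controlled by its square function.

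The ordinary modulus of smoothness gives no such control. Theorem \ref{T1.3} with $q=2$ shows that $\bar\rho$ cannot be replaced by $\rho$ in Theorem \ref{T2.2}, even under {\bf A2}, and even if the XCGA is replaced by any black-box algorithm with polynomially many queries.

We note the limits of these results. Theorem \ref{T1.3} needs no complexity assumption, but it concerns black-box access to the norm. It determines the exponent in (\ref{old}) and says nothing about the logarithm. Its dictionaries satisfy {\bf A3} with infinite depth, whereas {\bf A2} is verified only up to a depth between $K^\alpha$ and $K^{rq'}$. Theorem \ref{T2.4} concerns explicit spaces, but it is conditional on ETH and it is stated for {\bf A4}. We do not know whether the stronger condition {\bf A2} allows a polynomial-time algorithm with $O(K)$ terms for redundant dictionaries in $L_p$, $1<p<2$.

To summarize, we have given three answers to the Problem. First, in $L_p$, $2\le p<\infty$, a linear number of terms is enough under {\bf A2}, and even under {\bf A4}. Second, in the class of all spaces with $\rho(u)\le\gamma u^q$ and under {\bf A3} with $1/q'<r<1$, the right exponent is $rq'$, and the WCGA attains it. Third, under {\bf A4} and ETH, a linear number of terms can be achieved efficiently in $\ell_p(\ell_s)$, $1\le p,s<\infty$, exactly when $2\le s\le p$.

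\end{document}
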